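# Third-order optimality conditions under the reflected Abadie constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Bomze's reflected Abadie constraint qualification (RACQ), local optimality of a KKT point implies copositivity of the Hessian of the Lagrangian on the reduced tangent cone, while strict copositivity implies local optimality. We study the remaining case, a copositive Hessian with zeros, for $C^3$ data. Neither unique multipliers nor strict complementarity are assumed. We derive a third-order multiplier rule which is necessary under a local error bound. Its uniformly strict version is sufficient under RACQ, and also under a weaker piecewise condition. When both hypotheses hold, the rule characterizes cubic growth and gives the exact growth constant. The rule tests cusps $\bar x+tv+t^{3/2}w+t^2z$, and the middle term cannot be omitted. Counterexamples show that the Mangasarian/Fromovitz condition alone does not give sufficiency, and that under our hypotheses growth of order four cannot be tested on arcs whose multiplicity is bounded independently of the dimension. For quadratic objectives with spherical and linear constraints, we characterize local and strict local optimality completely, without any constraint qualification.

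**Key words:** Copositive matrices, third-order optimality conditions, cubic growth, non-unique multipliers, constraint qualifications, trust region problem

## 1 Third-order local optimality conditions for general smooth nonlinear optimization

### 1.1 Constraint qualifications

Given finite index sets $I$ and $E$ and $C^3$ functions $f,g_i$, consider

$$\min_{x\in M}f(x),\qquad M=\{x\in\mathbb R^n:\ g_i(x)\le0\ (i\in I),\ g_i(x)=0\ (i\in E)\}.\tag{1}$$

Fix $\bar x\in M$. Non-binding inequalities are locally irrelevant, so we assume $g_i(\bar x)=0$ for all $i$. In all proofs we normalize $\bar x=o$ and $f(\bar x)=0$.

Let $L(x;u)=f(x)+\sum_iu_ig_i(x)$. Let $\Lambda$ be the set of KKT multipliers at $\bar x$, that is, of all $u$ with $\nabla_xL(\bar x;u)=o$ and $u_i\ge0$ for $i\in I$. Except in Section 3, we assume $\Lambda\ne\emptyset$. Put

$$a_i=\nabla g_i(\bar x),\quad b_i(v)=\tfrac12v^\top D^2g_i(\bar x)v,\quad H_u=D_x^2L(\bar x;u),\quad c_u(v)=\tfrac16D_x^3L(\bar x;u)[v,v,v],$$

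and let $A$ be the matrix with rows $a_i^\top$. For $u\in\Lambda$ write

$$E(u)=E\cup\{i\in I:u_i>0\},\qquad M_u=\{x\in M:g_i(x)=0\ (i\in E(u))\}.$$

The *reduced tangent cone* (or critical cone)

$$\Gamma_0=\{v:\ a_i^\top v\le0\ (i\in I),\ a_i^\top v=0\ (i\in E(u))\}\tag{2}$$

is the same for all $u\in\Lambda$. It consists of the linearized feasible directions orthogonal to $\nabla f(\bar x)$. For every vector $u$,

$$f(x)=L(x;u)-\sum_{i\in I}u_ig_i(x)\qquad\text{for all }x\in M.\tag{3}$$

A symmetric matrix $H$ is *$C$-copositive* on a cone $C$ if $v^\top Hv\ge0$ for all $v\in C$. If $C$ is polyhedral and $v\in C$, then $C+\mathbb Rv$ is the cone of feasible directions at $v$. A zero of a copositive form minimizes it, so

$$H\ \text{$C$-copositive},\ v\in C,\ v^\top Hv=0\quad\Longrightarrow\quad v^\top Hw\ge0\ \text{ for all }w\in C+\mathbb Rv.\tag{4}$$

**Definition 1.1** *Let $T_u$ be the (Bouligand) tangent cone of $M_u$ at $\bar x$.*

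*(a) The* reflected Abadie CQ (RACQ) *of [4] holds for $\bar u\in\Lambda$ if $\Gamma_0\subseteq T_{\bar u}\cup(-T_{\bar u})$.*

*(b)* Piecewise RACQ *holds if $\Gamma_0$ is a union of polyhedral cones $\Gamma^1,\dots,\Gamma^N$, and there are $u^j\in\Lambda$ with $\Gamma^j\subseteq T_{u^j}\cup(-T_{u^j})$.*

*(c)* Piecewise dominance (PD) *holds if $\Gamma_0$ is a union of polyhedral cones $\Gamma^1,\dots,\Gamma^N$, and there are $u^j\in\Lambda$ such that $H_{u^j}-H_u$ is $\Gamma^j$-copositive for all $u\in\Lambda$.*

*(d) The* error bound (EB) *holds if, for some $\gamma>0$ and all $x$ near $\bar x$,*

$$\operatorname{dist}(x,M)\le\gamma\,r(x),\qquad r(x)=\sum_{i\in I}\max\{g_i(x),0\}+\sum_{i\in E}|g_i(x)|.$$

The Mangasarian/Fromovitz CQ (MFCQ) implies EB and boundedness of $\Lambda$; see [5]. Condition (b) is strictly weaker than (a). For example, when minimizing $y$ subject to $y\ge\pm x_1x_2$, it holds at the origin with four quadrants, whereas (a) fails for every multiplier.

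**Lemma 1.1** *(a) Piecewise RACQ implies PD with the same cones and multipliers. In particular, RACQ implies PD with $N=1$.*

*(b) If $\dim\Gamma_0\le2$, then EB implies PD.*

**Proof.** (a) By (3), $L(x;u^j)=f(x)\ge L(x;u)$ for $x\in M_{u^j}$ and $u\in\Lambda$. Expanding along a sequence tangent to $v$ or $-v$ gives $v^\top H_{u^j}v\ge v^\top H_uv$ for $v\in\Gamma^j$.

(b) For $v\in\Gamma_0$ we have $r(tv)=O(t^2)$. So there are feasible points $tv+O(t^2)$, and $f=O(t^2)$ at these points. By (3), $v^\top H_uv$ is bounded above on $\Lambda$. Write the polyhedron $\Lambda$ as the sum of a polytope and a cone. The supremum is then attained at one of the finitely many vertices of the polytope.

On the span of $\Gamma_0$, the difference of the forms belonging to two vertices vanishes either identically or on at most two lines. These lines cut $\Gamma_0$ into finitely many polyhedral cones, and on each of them one vertex is maximal. □

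Besides LP duality, we use three standard results.

- *Hoffman's lemma* [11]. The distance to the solution set of a consistent linear system is at most a constant times the violation of the system.
- *The minimax theorem* [16]. For a bi-affine function on a product of convex sets, $\inf\max=\max\inf$ if the maximum is taken over a compact set.
- *The QP criterion* [8, 14], [4, Theorem 1.2(b)]. A KKT point of a quadratic function over a polyhedron is a local minimizer if and only if the Hessian is copositive on the feasible directions orthogonal to the gradient.

### 1.2 Third-order conditions for local optimality

Define the growth constants

$$\rho_p=\liminf_{x\to\bar x,\ x\in M\setminus\{\bar x\}}\frac{f(x)-f(\bar x)}{\|x-\bar x\|^p},$$

with $\rho_p=+\infty$ if $\bar x$ is isolated in $M$. *Cubic growth* means $\rho_3>0$; it implies strict local optimality.

Bomze [4, Theorem 1.1] shows that strict $\Gamma_0$-copositivity of $H_{\bar u}$ gives $\rho_2>0$, and that under RACQ local optimality forces $\Gamma_0$-copositivity. Other Abadie-type and rank conditions with the same second-order conclusion appear in [1, 2]. With direction-dependent multipliers, quadratic growth is characterized under MFCQ [3, 5] and under EB [7]. None of these results decides optimality when the Hessian is copositive but has non-trivial zeros.

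At higher orders, growth can be expressed by generalized lower derivatives [17]. Penot [15] gives conditions in terms of higher-order tangent sets, including sets of non-integer order. Cartis, Gould and Toint [6] derive necessary multiplier conditions from feasible curves, and their third-order test uses arcs of the kind obtained below with $w=o$. Paths with half-integer powers are familiar from sensitivity analysis [5]. We know of no earlier multiplier rule that characterizes cubic growth under hypotheses as weak as those used here.

Fix $R>0$ and let $U=\{u\in\Lambda:\|u\|_\infty\le R\}$. Call $R$ *admissible* if:

- $U\neq\emptyset$;
- $U$ contains the distinguished multipliers whenever one of the conditions in Definition 1.1(a)–(c) is assumed;
- $R\ge\gamma\ell$ whenever EB is assumed, where $\ell$ is a Lipschitz constant of $f$ near $\bar x$.

All large $R$ are admissible, and under MFCQ they give $U=\Lambda$.

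For $v\in\Gamma_0$ put $I(v)=\{i\in I:a_i^\top v=0\}$ and $U(v)=\{u\in U:v^\top H_uv=0\}$. Let $P(v)$ be the polyhedron of all $z$ with

$$a_i^\top z+b_i(v)\le0\ (i\in I(v)),\qquad a_i^\top z+b_i(v)=0\ (i\in E),\qquad \nabla f(\bar x)^\top z+\tfrac12v^\top D^2f(\bar x)v=0.$$

By (2), every $u\in\Lambda$ is supported in $I(v)\cup E$. Moreover, for all $z$,

$$\nabla f(\bar x)^\top z+\tfrac12v^\top D^2f(\bar x)v=\tfrac12v^\top H_uv-\sum_iu_i\big(a_i^\top z+b_i(v)\big).\tag{5}$$

**Definition 1.2** *A* test triple *$(v,w,z)$ consists of $v\in\Gamma_0\setminus\{o\}$ with $U(v)\ne\emptyset$, a vector $z\in P(v)$, and a vector $w\in\Gamma_0+\mathbb Rv$ such that $v^\top H_uw\le0$ for all $u\in U(v)$. Its value is*

$$\Theta(v,w,z)=\max_{u\in U(v)}\Big[\tfrac12w^\top H_uw+v^\top H_uz+c_u(v)\Big].$$

*With $\inf\emptyset=+\infty$, define*

$$\theta_2=\inf_{v\in\Gamma_0,\ \|v\|=1}\ \max_{u\in U}\tfrac12v^\top H_uv,\qquad\theta_3=\inf_{\text{test triples}}\frac{\Theta(v,w,z)}{\|v\|^3}.$$

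Both numbers are computed from derivatives of the data at $\bar x$ of order at most three.

We need two auxiliary results. The first refines, for copositive forms, the square-root error bound for a quadratic equation on a polytope [13]. What matters is that the last two relations in it hold exactly, and not only in the limit.

**Lemma 1.2** *Let $C$ be a polyhedral cone, let $H$ be $C$-copositive, and put $Z=\{v\in C:v^\top Hv=0\}$. Let $y_k\in C$ be bounded and satisfy $y_k^\top Hy_k=O(\delta_k^2)$, where $0<\delta_k\to0$. Then there are $w\in\mathbb R^n$ and, along a subsequence, $v_k\in Z$ such that*

$$y_k=v_k+\delta_kw+o(\delta_k),\qquad w\in C+\mathbb Rv_k,\qquad v_k^\top Hw=0.$$

**Proof.** Let $C^\star$ denote the dual cone. For each face $F$ of $C$, the set $\{v\in F:Hv\in C^\star\cap F^\perp\}$ is a polyhedral cone inside $Z$. By (4), these finitely many cones cover $Z$.

Put $\varepsilon_k=\max\{\delta_k,\operatorname{dist}(y_k,Z)\}$. All cluster points of $y_k$ lie in $Z$, so $\varepsilon_k\to0$. Among the polyhedral cones $D\subseteq Z$ with $\operatorname{dist}(y_k,D)=O(\varepsilon_k)$ along some subsequence, choose one of least dimension, and pass to that subsequence. Let $v_k$ be the projection of $y_k$ onto $D$. We may assume that $w_k=(y_k-v_k)/\varepsilon_k$ converges to some $w$. Minimality of $D$ has the following consequence:

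$(\ast)$ *If a linear function $\lambda$ is nonnegative and not identically zero on $D$, then $\lambda(v_k)/\varepsilon_k\to\infty$.*

Otherwise Hoffman's lemma would give $\operatorname{dist}(y_k,D\cap\ker\lambda)=O(\varepsilon_k)$ along a subsequence, and $D\cap\ker\lambda$ has smaller dimension.

Write $C=\{x:n_i^\top x\ge0\text{ for all }i\}$ with finitely many $n_i$. Let $J$ collect the indices with $n_i\perp D$, and put $T=\{x:n_i^\top x\ge0\ (i\in J)\}$. Then $w_k\in T$ and $w\in T$. By $(\ast)$, $n_i^\top v_k/\varepsilon_k\to\infty$ for $i\notin J$. Hence, for large $k$,

$$C+\mathbb Rv_k=T,\qquad v_k+\varepsilon_kw\in C,\qquad w_k-\tfrac12w\in T.$$

For the last relation, distinguish the cases $n_i^\top w=0$ and $n_i^\top w>0$.

The points $v\in D$ with $C+\mathbb Rv=T$ are dense in $D$. So (4) gives $Hv\in T^\star$ for all $v\in D$. In particular, $\lambda(v)=v^\top Hw$ is nonnegative on $D$, and

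$$y_k^\top Hy_k=2\varepsilon_kv_k^\top Hw_k+\varepsilon_k^2w_k^\top Hw_k\ \ge\ \varepsilon_k\lambda(v_k)+\varepsilon_k^2w_k^\top Hw_k.\tag{6}$$

Thus $\lambda(v_k)=O(\varepsilon_k)$, and $(\ast)$ shows that $\lambda$ vanishes on $D$.

Suppose that $\delta_k/\varepsilon_k\to0$ along a subsequence. Then (6) gives $w^\top Hw\le0$. The form takes the value $\varepsilon_k^2w^\top Hw$ at $v_k+\varepsilon_kw\in C$, so this point lies in $Z$. It follows that $\varepsilon_k=\operatorname{dist}(y_k,Z)\le\varepsilon_k\|w_k-w\|$ for large $k$, a contradiction.

So we may assume $\varepsilon_k/\delta_k\to\tau\in[1,\infty)$. Replacing $w$ by $\tau w$ finishes the proof. □

The second result combines the usual exact penalty argument with the minimax theorem.

**Lemma 1.3** *Assume EB, and let $R$ be admissible. Let $S\subseteq I$ be such that $U_S=\{u\in U:u_i=0\ (i\in S)\}$ is not empty. Let $y=y(t)\to\bar x$ and $0<\delta=\delta(t)\to0$ as $t\searrow0$, with*

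$$g_i(y)\le-\delta\quad(i\in S),\qquad g_i(y)=o(\delta)\quad(i\notin S).$$

*Then there are $x=x(t)\in M$ with $x=y+O(\delta)$ and*

$$f(x)\le\max_{u\in U_S}L(y;u)+O\big(\delta\|y-\bar x\|+\delta^2\big).$$

**Proof.** Put $B=\{u:\|u\|_\infty\le R,\ u_i\ge0\ (i\in I)\}$ and $e(u)=\nabla_xL(\bar x;u)$. By Hoffman's lemma, each $u\in B$ has a companion $\hat u\in U_S$ with

$$\|u-\hat u\|\le K\Big(\|e(u)\|+\sum_{i\in S}u_i\Big),$$

where $K$ does not depend on $u$. So for small $t$, uniformly in $u\in B$,

$$L(y;u)-L(y;\hat u)\le-\delta\sum_{i\in S}u_i+o(\delta)\Big(\|e(u)\|+\sum_{i\in S}u_i\Big)\le\delta\|e(u)\|.$$

By the minimax theorem there is $\xi$ with $\|\xi\|\le\delta$ and

$$\max_{u\in B}\big[L(y;u)+e(u)^\top\xi\big]=\max_{u\in B}\big[L(y;u)-\delta\|e(u)\|\big]\le\max_{u\in U_S}L(y;u).$$

Uniformly on $B$, we have $L(y+\xi;u)=L(y;u)+e(u)^\top\xi+O(\delta\|y\|+\delta^2)$.

Let $x$ be a point of $M$ nearest to $y+\xi$. Since $r(y+\xi)=O(\delta)$, EB gives $x=y+O(\delta)$ and

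$$f(x)\le f(y+\xi)+R\,r(y+\xi)=\max_{u\in B}L(y+\xi;u).$$

The last three relations give the claim. □

Here is the main result.

**Theorem 1.1** *Let $\bar x$ be a KKT point of (1), and let $R$ be admissible.*

*(a) We have $\rho_2\ge\theta_2$, with equality if piecewise RACQ or EB holds.*

*(b) If PD holds (for instance, if RACQ holds) and $\theta_2\ge0$, then $\rho_3\ge\theta_3$.*

*(c) If EB holds, then $\rho_3\le\theta_3$.*

Part (a) needs only $C^2$ data. It contains [4, Theorem 1.1], and its EB case is known [7]. The new assertions are (b) and (c).

**Proof.** We begin with an observation on sequences $x_k\in M\setminus\{o\}$ with $t_k=\|x_k\|\to0$ and $f(x_k)\le O(t_k^2)$. Fix $u\in\Lambda$. By (3), $g_i(x_k)=O(t_k^2)$ for $i\in E(u)$. So $x_k$ violates the linear system (2) by $O(t_k^2)$, and Hoffman's lemma gives

$$d_k:=x_k/t_k=y_k+O(t_k)\qquad\text{with }y_k\in\Gamma_0.\tag{7}$$

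(a) If $f(x_k)\le\beta t_k^2$, then any cluster point $v$ of $d_k$ is a unit vector in $\Gamma_0$. By (3), $\frac12v^\top H_uv\le\beta$ for all $u\in U$. Hence $\rho_2\ge\theta_2$.

Conversely, let $v\in\Gamma_0$ be a unit vector. Under piecewise RACQ, $v$ or $-v$ is tangent to some $M_{u^j}$, on which $f=L(\cdot\,;u^j)$. So $\rho_2\le\frac12v^\top H_{u^j}v$.

Under EB, apply Lemma 1.3 with $y=tv$, $\delta=t^{3/2}$ and $S=I\setminus I(v)$, for which $U_S=U$. This gives $\rho_2\le\max_{u\in U}\frac12v^\top H_uv$.

(b) Let $x_k$ be a sequence as above with $f(x_k)\le\beta t_k^3$ for a real number $\beta$. We must show $\theta_3\le\beta$.

*Step 1: choice of $v_k$ and $w$.* Along a subsequence, all $y_k$ in (7) lie in one cone $\Gamma^j$. Write $\bar u=u^j$ and $H=H_{\bar u}$. By PD and $\theta_2\ge0$, the matrix $H$ is $\Gamma^j$-copositive. By (3) and (7),

$$\tfrac12t_k^2\,y_k^\top Hy_k+\sum_{i\in I}\bar u_i|g_i(x_k)|\le O(t_k^3).$$

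All terms on the left are nonnegative. Hence $y_k^\top Hy_k=O(t_k)$ and

$$g_i(x_k)=O(t_k^3)\qquad\text{for }i\in E(\bar u).\tag{8}$$

Lemma 1.2, with $C=\Gamma^j$ and $\delta_k=\sqrt{t_k}$, gives along a subsequence

$$d_k=v_k+\sqrt{t_k}\,w+o(\sqrt{t_k}),\tag{9}$$

where $v_k\in\Gamma^j$, $w\in\Gamma^j+\mathbb Rv_k$ and $v_k^\top Hv_k=v_k^\top Hw=0$. Note that $\|v_k\|\to1$.

*Step 2: these vectors extend to test triples.* Clearly $\bar u\in U(v_k)$. For $u\in U(v_k)$, the matrix $H-H_u$ is $\Gamma^j$-copositive with zero $v_k$. So (4) gives $v_k^\top H_uw\le v_k^\top Hw=0$.

Consider the LP of minimizing $\nabla f(\bar x)^\top z$ subject to the first two groups of conditions defining $P(v_k)$. Its dual maximizes $u^\top b(v_k)$ over $\Lambda$. By PD, the dual is solved by $\bar u$, with value $-\frac12v_k^\top D^2f(\bar x)v_k$. Hence $P(v_k)$ is the primal solution set and is not empty. By (5),

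$$P(v_k)=\{z:\ a_i^\top z+b_i(v_k)\le0\ (i\in I(v_k)),\ \ a_i^\top z+b_i(v_k)=0\ (i\in E(\bar u))\}.\tag{10}$$

Thus $(v_k,w,z)$ is a test triple for every $z\in P(v_k)$.

*Step 3: dualization.* Put $\Theta_k=\inf_{z\in P(v_k)}\Theta(v_k,w,z)$, so that $\theta_3\le\Theta_k/\|v_k\|^3$. If some $\Theta_k$ equals $-\infty$, we are done. Otherwise the minimax theorem yields $u_k\in U(v_k)$ with

$$\Theta_k=\tfrac12w^\top H_{u_k}w+c_{u_k}(v_k)+\inf_{z\in P(v_k)}v_k^\top H_{u_k}z.$$

By LP duality for (10), the last infimum equals $\mu_k^\top b(v_k)$ for some $\mu_k$ satisfying

$$H_{u_k}v_k+A^\top\mu_k=o,\qquad\mu_{k,i}\ge0\ \ (i\in I\setminus E(\bar u)),\qquad\mu_{k,i}=0\ \ (i\in I\setminus I(v_k)).\tag{11}$$

Choose a basic dual solution, so that the $a_i$ with $\mu_{k,i}\ne0$ are linearly independent. There are only finitely many such families, and $H_{u_k}v_k$ is bounded. So $\mu_k$ is bounded.

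*Step 4: expansion.* We suppress the index $k$ on $t,d,v,u,\mu$. An entry of $u+t\mu$ with index in $I$ can be negative only if that index belongs to $E(\bar u)$, and it is then $O(t)$. So (3) and (8) give

$$f(x_k)\ge L(x_k;u+t\mu)-O(t^4).$$

By Taylor's formula and (11),

$$L(x_k;u+t\mu)=t^2\big[\tfrac12d^\top H_ud-v^\top H_ud\big]+t^3\big[c_u(d)+\mu^\top b(d)\big]+o(t^3).$$

Since $v^\top H_uv=0$, the first bracket equals $\frac12(d-v)^\top H_u(d-v)$. By (9), this is $\frac t2w^\top H_uw+o(t)$. In the second bracket, replacing $d$ by $v$ causes an error $o(1)$.

Therefore $\beta t^3\ge f(x_k)\ge\Theta_kt^3+o(t^3)$. It follows that $\limsup_k\Theta_k\le\beta$, and so $\theta_3\le\beta$.

(c) Let $(v,w,z)$ be a test triple, and put $y=tv+t^{3/2}w+t^2z$. Then

$$g_i(y)=t\,a_i^\top v+t^{3/2}a_i^\top w+t^2\big(a_i^\top z+b_i(v)\big)+O(t^{5/2}).$$

For each $i$, either all three coefficients vanish, or $i\in I$ and the first nonzero coefficient is negative. Let $S$ be the set of indices of the second kind.

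If $u\in U$ and $u_i>0$, then $a_i^\top v=a_i^\top w=0$ by (2). Thus (5) shows that $u\in U_S$ if and only if $v^\top H_uv=0$. In other words, $U_S=U(v)$.

Lemma 1.3 applies with $\delta=t^{9/4}$. It yields feasible points $x=tv+o(t)$ with

$$f(x)\le\max_{u\in U(v)}L(y;u)+O(t^{13/4}).$$

Uniformly for $u\in U(v)$,

$$L(y;u)=t^{5/2}v^\top H_uw+t^3\big[\tfrac12w^\top H_uw+v^\top H_uz+c_u(v)\big]+o(t^3).$$

The first term is nonpositive. Hence $\rho_3\le\Theta(v,w,z)/\|v\|^3$. □

**Corollary 1.1** *Assume EB, and let $R$ be admissible. If $\bar x$ is a local minimizer, then $\theta_2\ge0$ and $\theta_3\ge0$. Suppose in addition that RACQ, piecewise RACQ or PD holds, or that $\dim\Gamma_0\le2$ and $R$ is large enough. Then*

$$\text{cubic growth holds at }\bar x\quad\Longleftrightarrow\quad\theta_2\ge0\ \text{ and }\ \theta_3>0.$$

*Moreover, $\rho_3=\theta_3$ whenever $\theta_2\ge0$.*

**Proof.** Combine Theorem 1.1 and Lemma 1.1. □

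**Remark 1.1** Suppose RACQ holds for $\bar u$. Then $\theta_2\ge0$ says that $H_{\bar u}$ is $\Gamma_0$-copositive. In that case, by (4), (5) and Step 2, the test triples are exactly those with

$$v\in\Gamma_0\setminus\{o\},\quad v^\top H_{\bar u}v=0,\qquad w\in W(v):=(\Gamma_0+\mathbb Rv)\cap(H_{\bar u}v)^\perp,\qquad z\in P(v).$$

So the rule examines precisely the zeros which [4, Theorem 1.1] leaves undecided. Under EB, only the case $\theta_3=0$ remains undecided.

### 1.3 Limits of the result: three counterexamples

In all three examples, $\bar x$ is the origin, the objective is the variable $y$, and MFCQ holds.

**Remark 1.2** *The term $t^{3/2}w$ is indispensable.* Minimize $y$ over $(s,p,y)$ subject to

$$y\ge p^2-2s^3,\qquad y\ge s^3-p^2,\qquad s\ge0.$$

Here $\Lambda=\{(1-\lambda,\lambda,0):0\le\lambda\le1\}$ and $\Gamma_0=\{s\ge0,\ y=0\}$. For $\bar u=(1,0,0)$,

$$M_{\bar u}=\{y=p^2-2s^3,\ 2p^2\ge3s^3,\ s\ge0\}.$$

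This set is tangent to every direction in $\Gamma_0$ with $p\ne0$. Tangent cones are closed, so RACQ holds.

The form of $H_{\bar u}$ is $2p^2$, with zero $v=(1,0,0)$, and

$$\Theta(v,w,z)=\max\{w_p^2-2,\ 1-w_p^2\}.$$

For $w=o$ the value is $1$. Indeed, $y\ge\rho t^3$ holds for small $t$ along every feasible $C^2$ arc with nonzero initial velocity, with $\rho>0$ depending on the arc. This is immediate unless the velocity is a positive multiple of $v$. In that case $p=O(t^2)$, and the second constraint gives the bound.

Nevertheless $\theta_3=-\frac12$, attained at $w_p^2=\frac32$. So the origin is not a local minimizer, although no test along such regular arcs can reveal this.

For the next two examples, let $k\ge2$, and put

$$F_j=s\,p_{j+1}-p_j^2\quad(1\le j<k),\qquad F_k=p_k^2-2s^3.$$

For small $s>0$, the equations $F_1=\dots=F_k=0$ have a solution with $0\le p_j\le s$ and $p_j=o(s)$.

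**Remark 1.3** *PD cannot be dropped from Theorem 1.1(b), even if $\dim\Gamma_0=3$.* Take $k=2$, and minimize $y$ subject to

$$y\ge\pm F_j-s^3,\qquad0\le p_j\le s\qquad(j=1,2).$$

On $\Gamma_0$ we have $\max_u\frac12v^\top H_uv=\max\{|sp_2-p_1^2|,\,p_2^2\}$. Thus $\theta_2=0$, and the only zero ray is the $s$-axis. The multiplier concentrated on $y\ge F_2-s^3$ even has a positive-semidefinite Hessian.

In any test triple, the two constraints containing $F_1$ force $w_{p_2}=0$. The constraint $y\ge s^3-p_2^2$ then gives $\theta_3\ge1$. But $y=-s^3$ is feasible on the curve $F_1=F_2=0$, so the origin is not a local minimizer. In particular, the dimension bound in Corollary 1.1 is sharp.

**Remark 1.4** *Order four cannot be tested on arcs of bounded multiplicity.* With one more variable $q$, minimize $y$ subject to

$$y\ge q^2-s^4,\qquad y\ge s(\pm F_j-s^3),\qquad0\le p_j\le s\qquad(1\le j\le k).$$

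RACQ holds for the multiplier concentrated on the first constraint, since all directions in $\Gamma_0$ with $q\ne0$ are tangent to the corresponding set $M_{\bar u}$. The value $y=-s^4$ is feasible when $q=F_1=\dots=F_k=0$. So the origin is not a local minimizer.

Let $x(t)$ be a feasible analytic arc of multiplicity $a$, meaning $\|x(t)\|\asymp t^a$. Suppose that $y\le o(\|x\|^4)$ along it. The first constraint gives $\|x\|\asymp s$, and the others give $|F_j|\le(1+o(1))s^3$.

Hence $p_k\asymp s^{3/2}$ and, successively, $p_j\asymp(sp_{j+1})^{1/2}$. This leads to $p_1\asymp t^{a(1+2^{-k})}$, so $2^k$ divides $a$. Consequently, quartic growth holds along every feasible analytic arc of multiplicity below $2^k$. In contrast, the cusps used at order three have multiplicity two in every dimension.

## 2 Third-order conditions with a single multiplier

### 2.1 The general case: a sufficient copositivity condition

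The maximizing multiplier in Definition 1.2 may depend on $w$. If one multiplier serves for all $w$, the test becomes a copositivity condition. Sufficiency then requires no constraint qualification.

**Definition 2.1** *A* certificate *for $v\in\Gamma_0\setminus\{o\}$ is a pair $(u,\mu)$ with $u\in\Lambda$ such that*

*(i) $H_uv+A^\top\mu=o$, where $\mu_i\ge0$ for $i\in I\setminus E(u)$ and $\mu_i=0$ for $i\in I\setminus I(v)$;*

*(ii) $H_u$ is copositive on $(\Gamma_0+\mathbb Rv)\cap(H_uv)^\perp$;*

*(iii) $c_u(v)+\mu^\top b(v)>0$.*

Condition (i) implies $v^\top H_uv=0$ and $v^\top H_uw\ge0$ for all $w\in\Gamma_0+\mathbb Rv$.

**Theorem 2.1** *Suppose that every $v\in\Gamma_0\setminus\{o\}$ either satisfies $v^\top H_uv>0$ for some $u\in\Lambda$ or has a certificate. Then cubic growth holds at $\bar x$.*

**Proof.** Suppose that $f(x_k)\le o(t_k^3)$ along a sequence as in (7), with $d_k\to v$. By (3), $v^\top H_uv\le0$ for all $u\in\Lambda$. So $v$ has a certificate $(u,\mu)$.

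Fix $\varepsilon\in(0,1)$, and put

$$\varphi(d)=\tfrac12d^\top H_ud-(1-\varepsilon)v^\top H_ud.$$

Then $\varphi(v)=0$ and $\nabla\varphi(v)=\varepsilon H_uv$. By (i), (ii) and the QP criterion, $v$ is a local minimizer of $\varphi$ over $\Gamma_0$. Thus (7) gives $\varphi(d_k)\ge-K\varepsilon t_k+o(t_k)$, with $K$ independent of $\varepsilon$.

For large $k$, the entries of $u+t_k(1-\varepsilon)\mu$ with index in $I$ are nonnegative. Therefore

$$f(x_k)\ge L\big(x_k;u+t_k(1-\varepsilon)\mu\big)=t_k^2\varphi(d_k)+t_k^3\big[c_u(v)+(1-\varepsilon)\mu^\top b(v)\big]+o(t_k^3).$$

It follows that $c_u(v)+(1-\varepsilon)\mu^\top b(v)\le K\varepsilon$. For small $\varepsilon$ this contradicts (iii). □

### 2.2 Special case: one-dimensional multiplier sets

**Theorem 2.2** *Assume EB, RACQ for $\bar u$, and $\dim\Lambda\le1$. Suppose cubic growth holds at $\bar x$. Then every $v\in\Gamma_0\setminus\{o\}$ with $v^\top H_{\bar u}v=0$ and $|I(v)\setminus E(\bar u)|\le1$ has a certificate.*

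**Proof.** By Corollary 1.1, $H_{\bar u}$ is $\Gamma_0$-copositive and $\theta_3>0$. The set $U(v)$ is a segment $[u',u'']$, possibly a point. The cone $W=W(v)$ of Remark 1.1 is a subspace or half of one.

By Dines' theorem [9], the joint range of two quadratic forms on a linear space is convex. Hence $\{(w^\top H_{u'}w,\,w^\top H_{u''}w):w\in W\}$ is convex. The minimax theorem therefore gives $u\in U(v)$ with

$$\inf_{w\in W}\tfrac12w^\top H_uw+\inf_{z\in P(v)}v^\top H_uz+c_u(v)>0.$$

So $H_u$ is $W$-copositive. LP duality provides $\mu$ satisfying (iii) and (11), with $(u,v)$ in place of $(u_k,v_k)$. By (4) and Farkas' lemma, some $\bar\mu$ satisfies (i) together with $\bar u$.

Consider $(1-\varepsilon)(u,\mu)+\varepsilon(\bar u,\bar\mu)$ for small $\varepsilon>0$. This pair satisfies (i), because its multiplier is positive on $I\cap E(\bar u)$. It satisfies (iii) by continuity.

Both $H_uv$ and $H_{\bar u}v$ are nonnegative on $\Gamma_0+\mathbb Rv$, so the cone in (ii) is contained in $W$. Both Hessians are $W$-copositive. For $H_{\bar u}$ this holds because $w+sv\in\Gamma_0$ for large $s$, with the same value of the form. Thus (ii) holds as well. □

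## 3 Application: trust region problems with many constraints

### 3.1 Definition and basic properties

Now let $f$ be quadratic, and let every constraint have the form

$$g_i(x)=a_i^\top(x-\bar x)+\alpha_i\|x-\bar x\|^2,\qquad\alpha_i\in\mathbb R.$$

This allows any number of balls, complements of balls, spheres, half-spaces and hyperplanes. We assume neither a constraint qualification nor the KKT conditions.

The classical inversion $x=\bar x+z/\|z\|^2$ gives $g_i(x)=(a_i^\top z+\alpha_i)/\|z\|^2$. This leads to the LP

$$\min\{\nabla f(\bar x)^\top z:\ a_i^\top z+\alpha_i\le0\ (i\in I),\ a_i^\top z+\alpha_i=0\ (i\in E)\}.\tag{12}$$

If (12) is infeasible, then $\bar x$ is isolated in $M$. If it is unbounded, then inverting a ray of unboundedness gives feasible points tending to $\bar x$ with smaller objective values.

Otherwise, let $P$ be its solution set and $\bar u$ a dual solution. Then $\bar u\in\Lambda$. The polyhedron $P$ is obtained by imposing equality for $i\in E(\bar u)$, and its recession cone is $\Gamma_0$.

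### 3.2 A criterion for local optimality without gap

**Theorem 3.1** *Suppose (12) has a solution, and put $H=H_{\bar u}$.*

*(a) The point $\bar x$ is a local minimizer if and only if $H$ is $\Gamma_0$-copositive and, for all $v\in\Gamma_0\setminus\{o\}$ with $v^\top Hv=0$ and all $z\in P$,*

$$v^\top Hz>0,\qquad\text{or}\qquad v^\top Hz=0\ \text{ and }\ z^\top Hz\ge0.\tag{13}$$

*(b) It is a strict local minimizer if and only if the same conditions hold with $z^\top Hz>0$ in (13). In this case $\rho_4>0$.*

**Proof.** *Necessity.* Take $z\in P$ and $v\in\Gamma_0\setminus\{o\}$, and put $z_s=z+sv\in P$. As $s\to\infty$, the points $x_s=z_s/\|z_s\|^2$ tend to $o$ and eventually lie in $M_{\bar u}$. Since $L$ is quadratic,

$$2\|z_s\|^4f(x_s)=s^2v^\top Hv+2s\,v^\top Hz+z^\top Hz.$$

The stated conditions follow in both cases.

*Sufficiency.* Define

$$K=\{(\eta,d):\ \eta\ge0,\ a_i^\top d+\alpha_i\eta\le0\ (i\in I),\ a_i^\top d+\alpha_i\eta=0\ (i\in E)\},$$

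$$\lambda(\eta,d)=-\sum_{i\in I}\bar u_i(a_i^\top d+\alpha_i\eta),\qquad K_0=K\cap\ker\lambda.$$

Then $\lambda\ge0$ on $K$. The cone $K_0$ consists of the points $(\eta,\eta z)$ with $\eta>0$ and $z\in P$, together with the points $(0,d)$ with $d\in\Gamma_0$.

Let $x_k=t_kd_k\in M$ with $t_k\searrow0$, $\|d_k\|=1$ and $d_k\to v$. Then $(t_k,d_k)\in K$. With $\lambda_k=\lambda(t_k,d_k)$, relation (3) reads

$$f(x_k)=t_k\lambda_k+\tfrac12t_k^2\,d_k^\top Hd_k.\tag{14}$$

It suffices to find $c\ge0$, with $c>0$ in case (b), such that $f(x_k)\ge\frac c2t_k^4$ for large $k$. This is clear if $\lambda(0,v)>0$ or $v^\top Hv>0$.

Otherwise $v$ is a zero of $H$ in $\Gamma_0$. Let $c$ be the infimum of $z^\top Hz$ over $P\cap(Hv)^\perp$, or $c=1$ if this set is empty. By (13), $c\ge0$. A quadratic function bounded below on a nonempty polyhedron attains its infimum [10], so $c>0$ in case (b).

Consider $\varphi(\eta,d)=d^\top Hd-c\eta^2$ at the point $(0,v)$. By (4) and (13), its gradient $(0,2Hv)$ is nonnegative on $K_0+\mathbb R(0,v)$. A direction in this cone orthogonal to the gradient has the form $(\eta,d+sv)$, where $(\eta,d)\in K_0$ and $v^\top Hd=0$. There $\varphi$ takes the value $d^\top Hd-c\eta^2$. This is nonnegative by the choice of $c$ if $\eta>0$, and by copositivity if $\eta=0$.

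The QP criterion now gives $\varphi\ge0$ on $K_0$ near $(0,v)$. By Hoffman's lemma, $(t_k,d_k)$ lies within $O(\lambda_k)$ of $K_0$. So $\varphi(t_k,d_k)\ge-\kappa\lambda_k$ for some constant $\kappa$. Inserting this into (14) yields, for large $k$,

$$f(x_k)\ge t_k\lambda_k\big(1-\tfrac\kappa2t_k\big)+\tfrac c2t_k^4\ge\tfrac c2t_k^4.\qquad\square$$

**Remark 3.1** If all $\alpha_i$ vanish, then $P=\Gamma_0$, and Theorem 3.1 reduces to [4, Theorem 1.2].

For a single ball with $\bar u>0$, the set $P$ is a hyperplane missing the origin, and $\Gamma_0$ is a subspace. Suppose a local minimizer has a zero $v\ne o$. Applying (13) to $\pm v$ gives $z^\top Hz\ge0$ on $P$. Then $H$ is positive-semidefinite and $\bar x$ is a global minimizer.

Local non-global minimizers have $\bar u>0$ by [4, Corollary 3.1], so they satisfy the strict second-order condition. This recovers a theorem of Wang and Xia [18]. For global minimizers over a single ball, error bounds of order four are due to Jiang and Li [12].

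The last assertion of Theorem 3.1 can fail for two constraints with non-proportional Hessians. When minimizing $x_3^2$ subject to $x_1^2\le x_2$ and $x_2^2\le x_3$, the origin is a strict minimizer, but the objective equals $t^8$ along the feasible curve $(t,t^2,t^4)$.

## References

[1] Roberto Andreani, Roger Behling, Gabriel Haeser, and Paulo J. S. Silva. On second-order optimality conditions in nonlinear optimization. *Optim. Methods Softw.*, 32:22–38, 2017.

[2] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

[3] Aharon Ben-Tal. Second-order and related extremality conditions in nonlinear programming. *J. Optim. Theory Appl.*, 31:143–165, 1980.

[4] Immanuel M. Bomze. Copositivity for second-order optimality conditions in general smooth optimization problems. *Optimization*, 65:779–795, 2016. Numbering refers to the preprint of November 20, 2013.

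[5] J. Frédéric Bonnans and Alexander Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[6] Coralia Cartis, Nicholas I. M. Gould, and Philippe L. Toint. Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization. *J. Complexity*, 53:68–94, 2019.

[7] Nguyen Huy Chieu, Le Van Hien, Tran T. A. Nghia, and Ha Anh Tuan. Second order optimality conditions for strong local minimizers via subgradient graphical derivative. arXiv:1903.05746, 2019.

[8] Luis B. Contesse. Une caractérisation complète des minima locaux en programmation quadratique. *Numer. Math.*, 34:315–332, 1980.

[9] Lloyd L. Dines. On the mapping of quadratic forms. *Bull. Amer. Math. Soc.*, 47:494–498, 1941.

[10] Marguerite Frank and Philip Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

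[11] Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[12] Rujun Jiang and Xudong Li. Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem. arXiv:1911.11955, 2019.

[13] Zhi-Quan Luo and Jos F. Sturm. Error bounds for quadratic systems. In *High Performance Optimization*, pages 383–404. Kluwer, Dordrecht, 2000.

[14] Antal Majthay. Optimality conditions for quadratic programming. *Math. Programming*, 1:359–365, 1971.

[15] Jean-Paul Penot. Higher-order optimality conditions and higher-order tangent sets. *SIAM J. Optim.*, 27(4), 2017.

[16] Maurice Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[17] Marcin Studniarski. Necessary and sufficient conditions for isolated local minima of nonsmooth functions. *SIAM J. Control Optim.*, 24:1044–1049, 1986.

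[18] Jiulin Wang and Yong Xia. Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem. *SIAM J. Optim.*, 30:1980–1995, 2020.
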